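# No Lipschitz protocol solves distributed resource allocation in finite time for all strongly convex C² costs on long networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the unbounded gains of finite-time and fixed-time distributed optimization algorithms can be avoided. We consider protocols given by finite-dimensional differential equations coupled along a graph. Agents may use clocks, initialized memory and arbitrary measurable processing of their own and their neighbors' cost functions. For a single resource and any connected graph of diameter at least 22, we construct random strongly convex C² costs on which every locally Lipschitz protocol almost surely fails to converge in finite time. We also determine the gain needed for accuracy ε when there are sufficiently many resources. On a path of diameter D with condition number κ, the least time integral of the Lipschitz constant is of order D√κ log(1/ε). This holds for large D and κ, for ε ≤ κ⁻⁴, and for protocols whose initial states, forcing terms and output gains are of size at most 1/ε.

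**Keywords:** Distributed algorithm; Resource allocation; Finite-time convergence; Lipschitz gain; Lower bound

## 1. Introduction

In distributed resource allocation, agents minimize the sum of their private costs while the total amount of resource is fixed. Classical continuous-time algorithms approach the optimum asymptotically (Cherukuri & Cortés, 2016; Yi, Hong, & Liu, 2016). Chen and Li (2018) showed that, for strongly convex costs, a continuous protocol with fractional powers reaches it exactly, within a time independent of the initial conditions. Later work developed initialization-free and predefined-time algorithms (Chen & Guo, 2022; De Villeros et al., 2024; Lin, Wang, Li, & Yu, 2020), prescribed-time algorithms (Zhou, Wei, Cao, & Liu, 2025), and general conversions of asymptotic into fixed-time stability (Garg, 2026; Ozaslan & Jovanović, 2024).

The standard tools in this literature are nonlinearities of infinite slope and coefficients that blow up at the deadline. Both make the gain unbounded, and this has a price. For example, sampled fractional-power algorithms leave a persistent optimality gap (Doostmohammadian et al., 2026). The usual justification is that a finite-time stable equilibrium requires a non-Lipschitz vector field (Bhat & Bernstein, 2000). That argument concerns the whole state and all nearby initial conditions. An algorithm, however, may initialize its memory, and only its output has to settle. Linear methods do compute averages in finite time (Sundaram & Hadjicostis, 2007), and a locally Lipschitz protocol solves quadratic allocation problems by any deadline (Section 4). The necessity of unbounded gain therefore does not follow from stability theory.

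The lower bounds known to us do not decide the question either. Muehlebach and Jordan (2020) treat a class of centralized gradient-based dynamics. The bounds of Arjevani and Shamir (2015) and Scaman et al. (2017) on the number of communication rounds assume that iterates stay in the span of local information. Tsitsiklis and Luo (1987) and Assadi, Karpov, and Zhang (2019) allow arbitrary local computation, but they count bits. A continuous-time protocol exchanges real numbers at a continuum of instants, so it has neither rounds nor bits to count.

This paper makes two contributions. First, we prove that unbounded gain is necessary for the problem class of Chen and Li (2018), namely one resource and strongly convex C² costs, on every connected graph of diameter at least 22. The result covers all finite-dimensional locally Lipschitz protocols, even those whose gains depend on the costs. Second, for sufficiently many resources on long paths, and in the parameter range of Theorem 2, we find the optimal trade-off between gain, time and accuracy up to an absolute constant. In that regime no protocol of bounded gain improves on a direct emulation of Nesterov's method by more than a constant factor.

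Both proofs turn a protocol into a conversation between two players. The reduction uses overlapping waveform relaxation (Gander & Stuart, 1998). The idea of hiding an answer in the crossing point of two curves, and of eliminating rounds one at a time, appears in Assadi et al. (2019). The main new step is Lemma 5. It handles a feature of analog signals: an old message keeps yielding new digits as the precision increases.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. The norm $|\cdot|$ of the state of a group of agents is the largest Euclidean norm of a member's state. The cardinality of a set $S$ is $\#S$, and its Lebesgue measure is $\operatorname{len}S$.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

The agents $1,\dots,n$ are the nodes of an undirected graph $G$. The set $\bar N_i$ consists of agent $i$ and its neighbors. The distance between two agents is the least number of edges on a path joining them. The largest distance is the diameter $D$.

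### 2.2. Several useful lemmas

Fix $\theta>1$ and $\Gamma>0$. For a function $u$ from $[0,\Gamma]$ to a normed space of dimension at most $M$, put $\|u\|_\theta=\sup_t e^{-\theta t}|u(t)|$, using the essential supremum for derivatives. Let $\mathcal E(r)$ be the set of absolutely continuous $u$ with $\|u\|_\theta\le r$ and $\|\dot u\|_\theta\le\theta r$.

**Lemma 1** (cf. Kolmogorov & Tikhomirov, 1959). *Let $b=13M(1+\theta\Gamma)$. For all $r,\delta>0$ there is a set of at most $e^{br/\delta}$ bounded measurable functions that contains an element within $\|\cdot\|_\theta$-distance $\delta$ of each $u\in\mathcal E(r)$.*

**Proof.** If $\delta\ge r$, take $\{0\}$. Otherwise, note that $e^{-\theta t}u(t)$ is bounded by $r$ and varies by at most $\delta/4$ on intervals of length $\delta/(8\theta r)$. Approximate it within $\delta/4$ on a grid of that step. The first value needs at most $(1+8r/\delta)^M$ choices. Each later value lies within $\delta/2$ of the preceding approximation and needs at most $5^M$ choices. Multiply the resulting step functions by $e^{\theta t}$. □

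To *publish $u$ to accuracy $\delta$* means to announce the index of the first such element. The *length* of an announced symbol is the logarithm of the size of its alphabet. Here the length is at most $br/\delta$.

Next consider the complete $N$-ary tree of depth $k$. Every internal node carries a pointer to one of its children. Player I knows the pointers at even depths, including the root, and player II knows those at odd depths. Following the pointers from the root leads to a leaf. The next lemma is a standard round-elimination argument (cf. Miltersen, Nisan, Safra, & Wigderson, 1998).

**Lemma 2.** *Suppose that the players alternately send $k-1$ deterministic messages of $b_0$ bits each, with player II speaking first. If $N\ge3(b_0+2)$, then two inputs with different leaves produce the same messages.*

**Proof.** We maintain a current node and, for each player, a set of assignments of that player's pointers in its subtree. Each assignment has a fixed extension to the whole tree. All pairs of extensions lead to the current node and produce the same messages so far. The set of the current node's owner has density at least $1/2$. The other set has density at least $1/4$, and its holder speaks next. These conditions hold at the root.

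Restrict the speaker's set to its most frequent message, leaving density at least $2^{-b_0-2}$. This density is at most the product of the densities of the projections onto the $N$ child subtrees. Hence fewer than $b_0+2$ projections have density below $1/2$. For at least $N/3$ values of the current pointer, the corresponding slice of the owner's set has density at least $1/4$. Choose a child that is good in both respects, project the speaker's set and the owner's slice onto its subtree, and fix extensions. The conditions now hold at that child.

After $k-1$ messages, the owner of the current node still has at least $N/2\ge2$ possible pointers. □

**Lemma 3** (Nesterov, 2004). *Let $\kappa^{-1}I\preceq\nabla^2\Phi\preceq I$, and let $y^*$ minimize $\Phi$. The iteration*
$$y_{j+1}=\tilde y_j-\nabla\Phi(\tilde y_j),\qquad \tilde y_{j+1}=y_{j+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(y_{j+1}-y_j),\qquad y_0=\tilde y_0=0,$$
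*satisfies $\|y_j-y^*\|^2\le2\kappa(1-\kappa^{-1/2})^j\|y^*\|^2$.*

### 2.3. Problem formulation

Agent $i$ holds the data $(C_i,X_{i0})$. The agents must solve
$$\min\sum_{i=1}^nC_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nX_{i0},\qquad x_i\in\mathbb R^d,\tag{1}$$
where $d$ is the number of resources.

**Assumption 1.** The graph $G$ is connected.

**Assumption 2.** Each $C_i$ is of class C² and strongly convex.

The supply function $s_i=(\nabla C_i)^{-1}$ is the gradient of the convex conjugate $\Phi_i$ of $C_i$. The unique optimum is $x_i^*=s_i(\lambda^*)$, where $\sum_is_i(\lambda^*)=\sum_iX_{i0}$.

A *protocol* is a system
$$\dot z_i=F_i\big(t,(z_j)_{j\in\bar N_i}\big),\qquad z_i(0)=z_{i0},\qquad x_i=H_i(t,z_i),\tag{2}$$
with a fixed finite total state dimension $M$. The triple $(F_i,H_i,z_{i0})$ may depend on $G$, on $i$, and on the entire data of the agents in $\bar N_i$. We require only joint Borel measurability in time, state and data, where costs carry the topology of locally uniform convergence.

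**Definition 1.** A protocol is *locally Lipschitz* if, for all data and every $R$, there is a constant $K$ with the following property. For $t\le R$ and $|z|\le R$, the maps $F_i$ and $H_i$ are $K$-Lipschitz in the state and $\|F_i\|\le K$.

**Definition 2.** A protocol has *total gain* $\Gamma$ and *size* $B\ge1$ on $[0,T]$, for a class of problems, if there is a positive function $K(t)$ with $\int_0^TK\,dt=\Gamma$ such that
$$\|F_i(t,z)-F_i(t,z')\|\le K(t)\max_{j\in\bar N_i}\|z_j-z_j'\|,\qquad\|F_i(t,0)\|\le K(t)B,\qquad\|z_{i0}\|\le B,$$
and $H_i(T,\cdot)$ is $B$-Lipschitz. These bounds must hold for all problems in the class, all states and almost all $t$.

**Remark 1.** Model (2) allows time-varying coefficients, Hessians, proximal maps and discontinuous encodings of whole cost functions. It excludes state jumps and instantaneous relaying across the network. Equations that involve agents up to $r$ hops away form a protocol on the $r$th power of $G$, whose diameter is $\lceil D/r\rceil$. Written in the variables $x_i$, the algorithm of Chen and Li (2018) has $r=2$.

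## 3. Main results

**Theorem 1.** *Let $d=1$, and let $G$ satisfy Assumption 1 with $D\ge22$. There is a random problem (1), with $X_{i0}=0$ and C² costs satisfying $1/2\le C_i''\le2$, such that for every locally Lipschitz protocol and every $T>0$,*
$$\mathbb P\big(\text{the solution of (2) exists on }[0,T]\text{ and }x(T)=x^*\big)=0.$$
*Consequently, for every such protocol, there is almost surely no time after which $x(t)$ remains equal to $x^*$.*

Let $\mathcal P(d,\kappa)$ be the class of problems with $C^\infty$ costs on $\mathbb R^d$ such that $I\preceq\nabla^2C_i\preceq\kappa I$, $\|\nabla C_i(0)\|\le1$ and $X_{i0}=0$. A protocol is *ε-accurate* if $\max_i\|x_i(T)-x_i^*\|\le\varepsilon$ throughout this class.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for $\kappa\ge256$, $0<\varepsilon\le\kappa^{-4}$ and $T>0$.*

*(a) Let $G$ be a path with $n\ge256$. If an ε-accurate protocol has total gain $\Gamma$ and size $B\le1/\varepsilon$, and $d\ge c_2D\kappa^{5/2}\log^3(M/\varepsilon)$, then*
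$$\Gamma\ge c_1D\sqrt\kappa\,\log(1/\varepsilon).$$

*(b) For every connected graph with $n\ge2$ and every $d$, there is an ε-accurate protocol with size $1$, dimension $M\le c_2nd\sqrt\kappa\log(1/\varepsilon)$ and total gain*
$$\Gamma\le c_2D\sqrt\kappa\,\log(1/\varepsilon).$$

**Remark 2.** The lower bounds assume neither stability nor feasibility during the transient. Theorem 1 needs some condition on the graph, since the hub of a star sees all costs. The number 22 is not optimized. The costs in Theorem 1 are C², and the theorem makes no claim about smoother classes. For all large $d$, the protocol in Theorem 2(b) meets the hypotheses of part (a), so the two bounds match.

### 3.1. Simulation by two players

Consider a protocol with total gain $\Gamma$ and size $B$. Taking $\int_0^tK$ as the new time, we may assume that $K\equiv1$ and $T=\Gamma$. Gronwall's inequality gives $|z(t)|+B\le2Be^t$, and hence $z\in\mathcal E(2B)$.

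Suppose that the agents are partitioned into blocks numbered $-h-1,\dots,h+1$, with $h\ge2$, and that edges join only equal or consecutive blocks. Player I knows the equations of block $-h-1$, and player II knows those of block $h+1$. The triples $(F_i,H_i,z_{i0})$ in the other blocks are *public*, meaning that they are the same in all problems under consideration. Let $z^{(0)}$ be the true trajectory of block $0$, and let $o$ be an agent in that block.

**Lemma 4.** *Solve the equations of an interval of blocks from their true initial states, replacing the adjacent outside blocks by bounded measurable inputs. Suppose that two choices of inputs differ by at most $r$ in $\|\cdot\|_\theta$. Then, in a block at least $l\ge1$ steps from the inputs, the difference of the two solutions lies in $\mathcal E(\theta^{-l}r)$.*

**Proof.** Let $\Delta_i$ be the norm of the difference in block $i$. For a block in the interval, the derivative of the difference has norm at most $\max_{|j-i|\le1}\Delta_j$. Integration gives $\Delta_i\le\theta^{-1}\max_{|j-i|\le1}\Delta_j$. Thus the largest $\Delta_i$ in the interval is at most $r/\theta$. Induction on $l$ completes the proof. □

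The players construct common estimates $w_0=0,w_1,w_2,\dots$ of $z^{(0)}$. Given $w_j$, player I privately solves the negative blocks with input $w_j$. Call this solution $y^j$. In round $p\ge1$, player I publishes enough symbols to determine block $-h$ of $y^{p-1}$ to accuracy $\delta_p$. Player II does the same with the positive blocks and block $h$. Both then solve blocks $-h+1,\dots,h-1$ with the published inputs, and take block $0$ of the result as $w_p$.

Applying Lemma 4 to the private solutions and then to the public one gives
$$\|w_p-z^{(0)}\|_\theta\le\theta^{-2h}\|w_{p-1}-z^{(0)}\|_\theta+\theta^{-h}\delta_p,\qquad\|w_0-z^{(0)}\|_\theta\le2B.\tag{3}$$
Let $\Pi_p$ denote all symbols published in rounds $1,\dots,p$, with $\Pi_0$ empty. Since $H_o$ is public, $\Pi_p$ determines $x_o(T)$ with error at most
$$Be^{\theta\Gamma}\|w_p-z^{(0)}\|_\theta.\tag{4}$$

### 3.2. The random costs

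Choose agents $a$ and $a'$ at distance 22. Give every other agent the cost $x^2/2$. Fix $0<\eta\le1/100$, and put
$$\ell_p=2^{-p},\qquad\eta_p=\eta/(p+1)^2,\qquad p=0,1,\dots$$
Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-3/4,3/4]$ and zero outside $(-1,1)$, with $|\varphi'|\le5$. Let $U=(u_{p,v})_{p\ge0,\,v\in\mathbb Z}$ be an array of independent uniform variables on $[0,1]$. We call $p$ the *level* of $u_{p,v}$. Define
$$f_p(\lambda)=\eta_p\ell_p\sum_vu_{p,v}\,\varphi(\lambda/\ell_p-v),\qquad f=\sum_{p\ge0}f_p.$$
Define $g_p$ and $g$ in the same way from an independent array $U'$.

We have $|f_p|\le2\eta_p\ell_p$ and $|f_p'|\le10\eta_p$. Hence $f$ is C¹ with $|f'|\le17\eta$, and the same holds for $g$. Let $C_a$ and $C_{a'}$ vanish at $0$ and have supply functions $\lambda+f(\lambda)$ and $\lambda+g(\lambda)$. These costs are C², and their second derivatives lie between $(1+17\eta)^{-1}$ and $(1-17\eta)^{-1}$.

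For $0\le p\le\infty$, let $\lambda_p$ be the root of
$$n\lambda+\sum_{l<p}\big(f_l(\lambda)+g_l(\lambda)\big).$$
Then $\lambda_\infty=\lambda^*$. These functions have slopes in $[1,2n]$, so $|\lambda_{p'}-\lambda_p|\le8\eta\ell_p\le\ell_p/4$ whenever $p'>p$. Let $v_p$ be the integer nearest to $\lambda_p/\ell_p$, with ties rounded down. It depends only on levels below $p$, and $|v_p|\le2^p$.

The *packet* $W_p(v)$ of an array consists of its entries $u_{l,v'}$ with $l\ge p$ and $|v'\ell_l-v\ell_p|<2\ell_p$. For fixed $p$, distinct packets whose indices are congruent modulo 4 are disjoint.

Whatever the entries of levels at least $p$ may be, every $\lambda_{p'}$ with $p<p'\le\infty$ lies in the interval $|\lambda/\ell_p-v_p|\le3/4$. On this interval $\varphi(\lambda/\ell_p-v_p)=1$. Two properties follow for such $p'$.

- **(P1)** The root $\lambda_{p'}$ is determined by the levels below $p$ and the packets $W_p(v_p)$ of the two arrays.
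- **(P2)** Changing $u_{p,v_p}$ by $\Delta$ moves $\lambda_{p'}$ by at least $\eta_p\ell_p|\Delta|/(2n)$. Thus, if this entry is uniform and all others are fixed, then $\mathbb P(\lambda_{p'}\in S)\le2n\operatorname{len}S/(\eta_p\ell_p)$ for every Borel set $S$.

In the next lemma a symbol may be long, provided that it was computed from a sufficiently old part of the conversation.

**Lemma 5.** *Let players I and II know $U$ and $U'$, respectively. In round $p=1,\dots,k$, each publishes symbols $\sigma_{j,p}$ for $0\le j<p$. Suppose that $\sigma_{j,p}$ is a measurable function of the sender's array and $\Pi_j$ only, and has a fixed alphabet and length at most $\alpha2^{p-j}$. Then, for every function $\hat\lambda$ of $\Pi_k$ and every $\delta>0$,*
$$\mathbb P(|\lambda^*-\hat\lambda|\le\delta)\le\frac n\eta\big(300\,\alpha k^6+50\,k^22^k\delta\big).\tag{5}$$

**Proof.** Steps 1–3 are written for player I and apply symmetrically to player II.

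*Step 1: few packets are revealed.* Fix $p\le k$. For $j<p$, collect player I's symbols into $\xi_j=(\sigma_{j,j+1},\dots,\sigma_{j,p})$. The entropy of $\xi_j$ is at most $2\alpha2^{p-j}$. Write $W(v)$ for the packet $W_p(v)$ of $U$.

For $|v|\le2^p$, let $\mathcal G_v$ consist of $U'$, the levels of $U$ below $p$, and the packets $W(v')$ with $-2^p\le v'<v$ and $v'\equiv v\pmod4$. Then $W(v)$ is independent of $\mathcal G_v$. Define
$$Z_j(v)=\log\frac{\mathbb P(\xi_j\mid\mathcal G_v,\xi_{<j},W(v))}{\mathbb P(\xi_j\mid\mathcal G_v,\xi_{<j})},$$
with the probabilities evaluated at the realized values. The mean of $Z_j(v)$ is the conditional mutual information $I(\xi_j;W(v)\mid\mathcal G_v,\xi_{<j})$. The chain rule, applied in each of the four residue classes, gives
$$\sum_v\mathbb EZ_j(v)\le8\alpha2^{p-j}.$$

Let $S^{\rm I}_{j,p}=\{v:Z_j(v)>1/k\}$. The function $z+e^{-z}-1$ is nonnegative, and it is at least $1/(3k^2)$ for $z>1/k$. Also $\mathbb Ee^{-Z_j(v)}\le1$. Markov's inequality therefore yields
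$$\mathbb E\,\#S^{\rm I}_{j,p}\le3k^2\sum_v\mathbb EZ_j(v)\le24k^2\alpha2^{p-j}.\tag{6}$$

*Step 2: the set $S^{\rm I}_{j,p}$ is a function of $(U,\Pi_j)$.* Fix a value of $U'$ and a value $\bar\xi_{<j}$ of $\xi_{<j}$. They determine values $\pi_0,\dots,\pi_j$ of $\Pi_0,\dots,\Pi_j$. Indeed, player I's symbols in $\Pi_j$ belong to $\xi_{<j}$, and player II's symbols can be computed recursively. For this value of $U'$, induction on $i$ shows that the event $\{\xi_{<j}=\bar\xi_{<j}\}$ equals
$$\{U:\ \xi_i(U,\pi_i)=\bar\xi_i\text{ for all }i<j\}.$$
On this event $\xi_j=\xi_j(U,\pi_j)$. Since $U$ and $U'$ are independent, both probabilities defining $Z_j(v)$ depend on $U'$ only through $\pi_j$. Their other arguments are functions of $(U,\Pi_j)$. This proves the claim.

*Step 3: an unrevealed packet spreads out the root.* Let $\mathcal O^{\rm I}_p$ be the event that $v_p\notin S^{\rm I}_{j,p}$ for all $j<p$. For $p=0$ it is the sure event. We claim that for $p<p'\le\infty$ and every random Borel set $S$ determined measurably by $(U',\Pi_p)$,
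$$\mathbb P\big(\lambda_{p'}\in S,\ \mathcal O_p^{\rm I}\big)\le\frac{2en}{\eta_p\ell_p}\,\mathbb E\operatorname{len}S.\tag{7}$$

Put $\xi=(\xi_0,\dots,\xi_{p-1})$ and fix $v$. Let $\tilde{\mathbb P}$ be the law of $(\mathcal G_v,\xi,\tilde W)$, where $\tilde W$ is an independent copy of $W(v)$. The law of $(\mathcal G_v,\xi,W(v))$ has density
$$\frac{\mathbb P(\xi\mid\mathcal G_v,W(v))}{\mathbb P(\xi\mid\mathcal G_v)}=\exp\sum_{j<p}Z_j(v)$$
with respect to $\tilde{\mathbb P}$. On $\mathcal O^{\rm I}_p\cap\{v_p=v\}$ this density is at most $e$.

The pair $(\mathcal G_v,\xi)$ determines $v_p$, $\Pi_p$ and $S$. By (P1), on $\{v_p=v\}$ the root $\lambda_{p'}$ is a function of $(\mathcal G_v,W(v))$. Under $\tilde{\mathbb P}$ the packet is fresh, so (P2) applies. Hence
$$\mathbb P\big(v_p=v,\ \lambda_{p'}\in S,\ \mathcal O_p^{\rm I}\big)\le\frac{2en}{\eta_p\ell_p}\,\mathbb E\big[\mathbf 1_{\{v_p=v\}}\operatorname{len}S\big].$$
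Summation over $v$ proves (7).

*Step 4: each player's packet hides the root from the other player.* Let $j<p$. The event $v_p\in S^{\rm II}_{j,p}$ means that $\lambda_p$ lies in a set of measure $\ell_p\,\#S^{\rm II}_{j,p}$. By Step 2, this set is determined by $(U',\Pi_j)$. Apply (7) with $(j,p)$ in place of $(p,p')$, and then apply (6):
$$\mathbb P\big(v_p\in S^{\rm II}_{j,p},\ \mathcal O_j^{\rm I}\big)\le\frac{2en\,\ell_p}{\eta_j\ell_j}\,24k^2\alpha2^{p-j}\le\frac{48en\,\alpha k^4}{\eta}.\tag{8}$$
The same bound holds with the players exchanged.

Suppose that $\mathcal O^{\rm I}_p$ or $\mathcal O^{\rm II}_p$ fails for some $p\le k$. Taking the least such $p$ shows that one of the $k(k+1)$ events of type (8) occurs. The probability of a failure is therefore at most $96en\alpha k^6/\eta$. Finally, apply (7) with $p=k$, $p'=\infty$ and $S=[\hat\lambda-\delta,\hat\lambda+\delta]$. This contributes at most $4en(k+1)^22^k\delta/\eta$, and (5) follows. □

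### 3.3. Proof of Theorem 1

*Step 1: reduction to uniform bounds.* Fix $T$. For positive integers $R$ and $B$, compose $F_i$ and $H_i$ with the projection of each agent's state onto the ball of radius $R$. If the resulting triple violates Definition 2 with $K(t)\equiv B$, replace it by zero. This decision uses only the data in $\bar N_i$. We obtain a protocol with total gain $\Gamma=BT$ and size $B$ for all problems.

Any solution of the original protocol on $[0,T]$ is reproduced, with the same final output, when $R$ and then $B$ are large enough. There are countably many pairs $(R,B)$. It thus suffices to prove that $\mathbb P(x(T)=x^*)=0$ for a protocol satisfying Definition 2.

*Step 2: parameters.* Take $h=9$. For $|i|\le9$, let block $i$ consist of the agents at distance $i+11$ from $a$. Block $-10$ consists of those at distance at most 1, and block $10$ of those at distance at least 21. Only block $-10$ depends on $U$, and only block $10$ depends on $U'$. Section 3.1 therefore applies, and $x_o^*=\lambda^*$.

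For a large integer $m$, put
$$L=2m,\qquad k=2m^2,\qquad\theta=\frac m{2\Gamma},\qquad e_p=2B\theta^8\,2^{-p-p/L},\qquad\delta_p=\frac{\theta^9e_p}2.$$
The constant in Lemma 1 satisfies $b\le13Mm$. Since $e_{p-1}\le4e_p$, inequality (3) gives
$$\|w_p-z^{(0)}\|_\theta\le e_p\tag{9}$$
as long as the accuracies $\delta_1,\dots,\delta_p$ are attained.

Let $Y^j$ consist of blocks $-10,-9,-8$ of $y^j$. Put $\Delta^0=Y^0$ and $\Delta^j=Y^j-Y^{j-1}$. Each increment $\Delta^j$ is a function of $(U,\Pi_j)$. Gronwall's inequality gives $\Delta^0\in\mathcal E(2B)$. Together with Lemma 4 and (9), this yields
$$\Delta^j\in\mathcal E(5\theta^{-8}e_j),\qquad j\ge0.\tag{10}$$

*Step 3: the messages.* In round $p\le k$, player I publishes the following.

1. Each recent increment $\Delta^j$, with $0<p-j<L$, is published to accuracy $\delta_p/(2k)$.
2. Each old increment $\Delta^j$, with $p-j\ge L$, is published to the coarser accuracy $2^m\delta_p/k$.
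3. If $p\ge L$, a correction is published, as described next.

The sum $\hat Y$ of the approximations in item 2 is within $2^m\delta_p$ of $Y^{p-L}$. Block $-9$ has a public vector field $F^{(-9)}$ and a public initial state. Both players can therefore compute
$$\hat y(t)=z^{(-9)}(0)+\int_0^tF^{(-9)}\big(s,\hat Y(s)\big)\,ds.$$
The difference between block $-9$ of $y^{p-L}$ and $\hat y$ starts at zero, and its derivative has norm at most $2^m\delta_p$. Hence it lies in $\mathcal E(2^m\delta_p)$. The correction is this difference, published to accuracy $\delta_p/2$. It is a function of $(U,\Pi_{p-L})$.

The recent increments, together with $\hat y$ and the correction when $p\ge L$, determine block $-9$ of $y^{p-1}$ to accuracy $\delta_p$. Player II proceeds symmetrically. By induction on $p$, relations (9) and (10) hold throughout the conversation.

*Step 4: their lengths.* By Lemma 1 and (10), a recent increment has length at most
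$$20bk\theta^{-17}e_j/e_p\le40bk\theta^{-17}2^{p-j}.$$
Since $(p-j)/L\le k/L=m$, an old increment has length at most
$$10bk\theta^{-17}2^{-m}e_j/e_p\le10bk\theta^{-17}2^{p-j}.$$
The correction has length at most $2b\,2^m=2b\,2^{-m}2^L$. Append it to the symbol with $j=p-L$. The conversation then satisfies the hypotheses of Lemma 5 with
$$\alpha=40bk\theta^{-17}+2b\,2^{-m}=O(m^{-14}).$$

*Step 5: conclusion.* By (4) and (9), $\Pi_k$ determines a number $\hat\lambda$ with
$$|x_o(T)-\hat\lambda|\le\delta:=2B^2\theta^8e^{m/2}2^{-m}2^{-k}.$$
If $x(T)=x^*$, then $|\lambda^*-\hat\lambda|\le\delta$. Let $m\to\infty$ with the protocol and the random problem fixed. We have $\alpha k^6=O(m^{-2})$, and $k^22^k\delta\to0$ because $e^{1/2}<2$. Inequality (5) gives $\mathbb P(x(T)=x^*)=0$. The last assertion of the theorem follows by a union over integer values of $T$. □

### 3.4. Proof of Theorem 2

*Part (a).* We may assume that $\Gamma\le D\sqrt\kappa\log(1/\varepsilon)$. Put $n'=\lfloor n/4\rfloor$. Player I will know the costs of the first $n'$ agents, and player II those of the last $n'$. The other costs will be fixed. Take $o=\lceil n/2\rceil$ and $h=n'-2$. For $|i|\le h$, let block $i$ be the single agent $o+i$. These blocks are public, and the remaining agents form the two end blocks.

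*Step 1: a short conversation.* Use Section 3.1 with $\theta=2$ and $\delta_p=\delta:=\varepsilon e^{-2\Gamma}/B$. By (3),
$$\|w_p-z^{(0)}\|_\theta\le2B\,4^{-hp}+\delta\le3B.$$
By Lemma 4, the trajectories to be published lie in $\mathcal E(5B)$. Publish each of them directly, using $b_0=\lceil5bB/(\delta\log2)\rceil$ bits. By (4), the conversation determines $x_o(T)$ within $2\varepsilon$ after
$$R=\Big\lceil\frac{2\Gamma+4\log(1/\varepsilon)}h\Big\rceil\tag{11}$$
rounds. It can be arranged as $2R$ alternating messages, starting with player II.

*Step 2: costs that encode a tree.* Put
$$N=3(b_0+2),\qquad k=\Big\lfloor\frac{\sqrt\kappa\log(1/\varepsilon)}{32}\Big\rfloor,\qquad\beta=\frac8{\sqrt\kappa}\le\frac12.$$
Assign to every node $\omega$ of the tree in Lemma 2 a unit vector $q_\omega\in\mathbb R^{d_0}$, so that distinct nodes satisfy $|\langle q_\omega,q_{\omega'}\rangle|\le\beta/4$. Random sign vectors and Hoeffding's inequality give such vectors with $d_0=O(\kappa k\log N)$. Since $\log N=O(\Gamma+\log(M/\varepsilon))$, the hypothesis on $d$ gives $(k+1)d_0\le d$ when $c_2$ is large enough. Write $y=(y_0,\dots,y_k)$ with $y_l\in\mathbb R^{d_0}$. Any remaining coordinates enter only through $\|y\|^2$.

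Define
$$t_l=\frac\beta2(1-\beta)^l,\qquad\rho_l=\frac{\beta^2}2\sum_{p=l}^kt_p,\qquad\gamma_l=\beta t_{l-1}-\rho_l.$$
Then $\rho_l\le\beta t_l/2$ and $\gamma_l\ge\beta t_{l-1}/2$. Let $\omega^+$ be the child to which $\omega$ points. For $1\le l\le k$, set
$$P_l=\big\{y:\ \langle q_\omega,y_{l-1}\rangle-\langle q_{\omega^+},y_l\rangle\le\gamma_l\ \text{ for all }\omega\text{ of depth }l-1\big\}.$$
Let $\zeta=(\rho_0/32)(q_{\rm root},0,\dots,0)$. Specify the costs through their conjugates:
$$\Phi_i(y)=\frac{\|y\|^2}{2\kappa}-\langle\zeta,y\rangle+\frac n{32n'}\sum_{l\in J_i}\operatorname{dist}^2(y,P_l).$$
Here $J_i$ contains the odd indices for player I's agents and the even indices for player II's agents, and is empty otherwise. This is a branching version of the chain function of Nesterov (2004), split by parity as in Arjevani and Shamir (2015).

Squared distance to a closed convex set is convex and has a 2-Lipschitz gradient. Terms of equal parity involve disjoint coordinates, and $n/(32n')\le1/4$. Hence $\Phi_i$ is $\kappa^{-1}$-strongly convex with a 1-Lipschitz gradient. Since $0\in P_l$, we have $\nabla\Phi_i(0)=-\zeta$. The minimizer $\nabla C_i(0)$ of $\Phi_i$ therefore has norm at most $\kappa\|\zeta\|\le1/2$.

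*Step 3: the optimum.* Let $\omega_0,\dots,\omega_k$ be the path selected by the pointers. We claim that $\lambda^*$ equals the vector $y^*$ with $y_l^*=t_lq_{\omega_l}$.

This vector violates the constraint of $P_l$ indexed by $\omega_{l-1}$ by exactly $\rho_l$. Projection onto that half-space replaces the coefficients $t_{l-1}$ and $t_l$ by $t_{l-1}-\rho_l/2$ and $t_l+\rho_l/2$. Both lie in $[0,t_{l-1}]$. At the projected point, every other constraint of $P_l$ has left side at most $\beta t_{l-1}/2\le\gamma_l$. The projected point is thus the projection onto $P_l$.

Consequently, the gradient of $\operatorname{dist}^2(\cdot,P_l)$ at $y^*$ has components $\rho_lq_{\omega_{l-1}}$ and $-\rho_lq_{\omega_l}$ in positions $l-1$ and $l$. Now
$$\frac{32}n\sum_i\Phi_i(y)=\frac{\beta^2}4\|y\|^2-\rho_0\langle q_{\omega_0},y_0\rangle+\sum_{l=1}^k\operatorname{dist}^2(y,P_l).$$
With $\rho_{k+1}=0$, component $l$ of its gradient at $y^*$ is
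$$\big(\beta^2t_l/2-\rho_l+\rho_{l+1}\big)q_{\omega_l}=0,\qquad0\le l\le k.$$
This proves the claim.

It follows that $x_o^*=y^*/\kappa-\zeta$. For two different leaves, these optima differ by at least
$$t_k/\kappa\ge4\kappa^{-3/2}e^{-2\beta k}\ge4\kappa^{-3/2}\sqrt\varepsilon\ge8\varepsilon.$$
Convolve the private functions $\Phi_i$ with a sufficiently narrow smooth probability kernel. This preserves the curvature bounds and changes their gradients uniformly by as little as we wish. The problems then belong to $\mathcal P(d,\kappa)$, and the separation is still at least $7\varepsilon$.

*Step 4: conclusion.* The conversation determines $x_o^*$ within $3\varepsilon$, so it determines the leaf. Lemma 2 forces $2R\ge k$. By (11),
$$\Gamma\ge\frac{h(k-2)}4-2\log(1/\varepsilon).$$
The hypotheses give $h\ge n/5\ge51$ and $k-2\ge\sqrt\kappa\log(1/\varepsilon)/44$. Also $2\le h\sqrt\kappa/408$. Therefore
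$$\Gamma\ge\Big(\frac1{176}-\frac1{408}\Big)h\sqrt\kappa\log(1/\varepsilon),$$
which proves (a).

*Part (b).* Apply Lemma 3 to $\Phi=n^{-1}\sum_i\Phi_i$. Each $s_i$ is 1-Lipschitz with $\|s_i(0)\|\le1$, so $\|\lambda^*\|\le\kappa$. Thus $O(\sqrt\kappa\log(1/\varepsilon))$ iterations give a price within $\varepsilon$ of $\lambda^*$.

Choose a rooted spanning tree of depth at most $D$, and let $n_i$ be the size of the subtree of agent $i$. In each iteration, the current point $\tilde y$ is copied down the tree. The subtree averages
$$A_i=\frac1{n_i}\Big(s_i(\tilde y)+\sum_{j\text{ a child of }i}n_jA_j\Big)$$
are then computed upward, and the root performs the update. This takes $O(D)$ successive assignments. Each assigns an $O(1)$-Lipschitz function of values already stored by an agent and its neighbors.

Give every assignment a fresh register $z_{\rm new}$, initialized at zero. To assign the value $\psi$, use $\dot z_{\rm new}=\psi$ during a unit time slot and $\dot z_{\rm new}=0$ at all other times. The registers on which $\psi$ depends are constant during the slot, so the assignment is exact. Each slot contributes $O(1)$ to the total gain, and each agent uses $O(1)$ registers per iteration.

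Finally, broadcast the last iterate $y$ and output $x_i=s_i(y)$. This protocol is ε-accurate and has size 1. Rescaling time to $[0,T]$ preserves its total gain. □

## 4. An example

Consider a path of 23 agents with one resource. First let $C_i(x)=(x-\tau_i)^2/(2\nu_i)$ with $\nu_i\in[1/2,2]$. Then
$$\lambda^*=\frac{n^{-1}\sum_i(X_{i0}-\tau_i)}{n^{-1}\sum_i\nu_i},\qquad x_i^*=\tau_i+\nu_i\lambda^*.$$
The registers of Section 3.4 compute both averages exactly. The root divides the first average by the larger of the second and $1/2$, and broadcasts the result. This locally Lipschitz protocol reaches $x^*$ by any chosen deadline, from every initial allocation, and stays there.

Now give the end agents the random costs of Section 3.2, and the others the cost $x^2/2$. For small $\eta$, all second derivatives are uniformly as close to 1 as desired. The algorithm of Chen and Li (2018) still solves the problem in fixed time. By Theorem 1, every locally Lipschitz protocol on this path almost surely fails to solve it in finite time.

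## 5. Conclusion

For strongly convex C² costs on graphs of diameter at least 22, no locally Lipschitz protocol of the form (2) always reaches the optimal allocation in finite time, even for one resource. For sufficiently many resources on long paths, and under the conditions of Theorem 2, accuracy ε requires and is achieved by total gain of order $D\sqrt\kappa\log(1/\varepsilon)$. The least diameter for which Theorem 1 holds, and the sharp accuracy law for a single resource, remain open.
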